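# Reinforcement Learning in Real Option Models with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal stopping when the dynamics are unknown and each episode reveals one noisy payoff, at the moment of stopping. Payoffs and the cost of waiting are bounded, and the learner has a class of at most $e^D$ policies that contains a nearly optimal one. Over $N$ episodes, with $\log N\le D\le N$, the minimax regret is $N^{2/3}D^{1/3}$. We show that cumulative residual entropy changes this exponent. For the regularized objective at a small temperature $\lambda\ge(D/N)^{1/3}$, the minimax regret is $N^{3/5}D^{2/5}\lambda^{-1/5}$ for arbitrary dynamics and $\sqrt{ND/\lambda}$ for time-homogeneous, locally reversible Markov models. These include nondegenerate geometric Brownian motions in every dimension. In such models the algorithm also learns the *unregularized* problem with regret of order $\sqrt{ND}$ for almost every exit payment, with a constant depending on the payment. All rates hold up to logarithms, and the square-root rates also involve a reversibility constant. Nothing is assumed about the free boundary: the required margin estimate is proved by time reversal.

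## 1. Introduction

Real option theory treats the timing of an investment or an exit as an optimal stopping (OS) problem [13]. A decision maker who does not know the model must learn it from repeated decisions. This is difficult because the payoff of stopping is revealed only by stopping. An episode offers a continuum of opportunities and reports on one of them.

Dianetti, Ferrari and Xu [11, 12] name this *reward sparsity* as a main motivation for randomizing the stopping time and rewarding its cumulative residual entropy. In [12] they solve the regularized problem for a one-dimensional geometric Brownian motion. They also prove convergence of a policy iteration that uses exact value functions. Their sample-based algorithm has no finite-sample guarantee. It is left open what sparse rewards cost, what the entropy gains, and what happens in higher dimensions.

We answer these questions for bounded payoffs and a bounded cost of waiting. The learner sees the state until it stops, and then sees one noisy payoff. It has at most $e^D$ candidate policies, one of which is $1/N$-optimal. For $\log N\le D\le N$ and small $\lambda\ge(D/N)^{1/3}$, the minimax regret over $N$ episodes is as follows, up to logarithms.

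| Dynamics | Original objective | Objective regularized at temperature $\lambda$ |
|---|---|---|
| Arbitrary, possibly path-dependent | $N^{2/3}D^{1/3}$ | $N^{3/5}D^{2/5}\lambda^{-1/5}$ |
| Time-homogeneous, locally reversible Markov | $N^{2/3}D^{1/3}$ | $\sqrt{ND/\lambda}$ |

The upper bound in the last entry carries a factor $\sqrt\Lambda$, where $\Lambda$ measures local reversibility. For geometric Brownian motion, $\Lambda$ is at most linear in the dimension plus the squared normalized drift. Thus the entropy makes a continuum of stopping opportunities behave like a bandit with about $1/\lambda$ arms.

Our second result concerns the original problem. In a locally reversible model, the regret is of order $\sqrt{ND}$ for almost every lump-sum exit payment. The rate $N^{2/3}$ is therefore exceptional.

Both results rest on a margin estimate (Theorem 3.1). On average over the exit payment, the time during which stopping is within $b$ of optimal is of order $\sqrt b$ in general, and of order $b$, up to logarithms, under local reversibility. The entropy performs exactly such an average. We then give a model-free algorithm that exploits the margin without knowing it. The algorithm keeps one weight per candidate, so our guarantees are statistical rather than computational.

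**Related literature.** Other approaches to reinforcement learning (RL) for OS control a stopping intensity [6, 8, 14]. Regret for scalar diffusions with a known payoff is studied in [7]. Fast rates there, and in regression Monte Carlo [5], are obtained by assuming a margin condition. For a finite sequence of independent rewards, [16] obtains square-root regret from feedback weaker than ours, with a factor polynomial in the number of dates.

The exponent $2/3$ is familiar from Lipschitz bandits [17]. The closest bandit result is [18], which obtains $N^{2/3}D^{1/3}$ for policy classes, and better rates when near-optimal policies use few actions. There the whole context is seen before acting, whereas here it is a path that unfolds while the learner waits. Our algorithm builds on EXP4 [2], the learning rate of [10], and optimistic adaptive discretization as in [19]. The lower bounds use the method of [2, 17].

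Our gap process comes from pathwise duality [9, 20]. Breaking ties by perturbing a linear coefficient is a standard idea in smoothed analysis [4], and one-parameter families underlie generic regularity for the obstacle problem [15]. To our knowledge, the margin estimate and the resulting rates for regularized and generic OS problems are new.

Section 2 sets up the problem and Section 3 states the margin estimate. Section 4 gives the algorithm and the regret bounds. Section 5 contains the proofs, and Section 6 concludes.

## 2. The real option problem with sparse rewards

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $\mathbb F$ of observations. We normalize the discount rate to one and call $v(t):=1-e^{-t}$ the discounted clock. Stopping at $t\in[0,\infty]$ yields a total discounted payoff $R_t$, which need not be $\mathcal F_t$-measurable. We write $Z_t:=\mathbb E[R_t\mid\mathcal F_t]$.

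**Assumption 2.1.** We have $|R_t|\le1$ and $|Z_u-Z_t|\le2e^{-t}$ for $t\le u\le\infty$. The process $Z+v$ is a right-continuous submartingale.

The last condition bounds the cost of waiting. The main example is
$$Z_t=\int_0^te^{-s}\pi(X_s)\,ds+e^{-t}G(X_t),\qquad |\pi|,|G|\le1, \tag{2.1}$$
where $X$ has generator $\mathcal L$, the function $G$ is in its domain, and $\pi+\mathcal LG-G\ge-1$. Other bounds reduce to these by a change of monetary unit. Unbounded profits, such as $\pi(x)=x^\theta$ in [12], are not covered.

Adding a lump-sum exit payment $\kappa\in\mathbb R$ gives
$$R^\kappa_t:=R_t+\kappa e^{-t},\qquad Z^\kappa_t:=Z_t+\kappa e^{-t},\qquad V(\kappa):=\sup_\tau\mathbb E Z^\kappa_\tau .$$
Assumption 2.1 is in force throughout. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.1. Entropy regularization

A *singular control* is an adapted, nondecreasing, right-continuous process $\xi$ with values in $[0,1]$. Put $Y:=1-\xi$ and $\tau^\xi:=\inf\{t:Y_t\le U\}$, where $U$ is an independent uniform variable. For $\lambda\in(0,1]$, the regularized problem of [11, 12] is
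$$V^\lambda:=\sup_\xi J^\lambda(\xi),\qquad J^\lambda(\xi):=\mathbb E\Big[Z_{\tau^\xi}-\lambda\int_0^\infty e^{-t}Y_t\log Y_t\,dt\Big].$$
We use the following form of the classical link between singular control and OS; compare [3, 11].

**Proposition 2.2 (Entropy as a random exit payment).** Let $\kappa(u):=\lambda(1+\log u)$. Let $\sigma$ be a possibly randomized stopping time of $(\mathcal F_t\vee\sigma(U))_t$, and put $\xi_t:=\mathbb P(\sigma\le t\mid\mathcal F_\infty)$. Then
$$J^\lambda(\xi)\ge\mathbb E Z^{\kappa(U)}_\sigma,$$
with equality if $\sigma=\tau^\xi$. In particular, $V^\lambda=\sup_\sigma\mathbb EZ_\sigma^{\kappa(U)}$.

The variable $\kappa(U)$ takes values in $(-\infty,\lambda]$ and has density at most $1/\lambda$.

### 2.2. Locally reversible dynamics

The square-root rates require that the recent past, read backwards, resemble the near future.

**Assumption 2.3.** The payoff has the form (2.1), where $X$ is a right-continuous, time-homogeneous $\mathbb F$-Markov process with laws $(\mathbb P_y)$. There are $\Lambda_0,\Lambda_1\ge1$ with the following property. Whenever
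$$t>0,\qquad 0<\delta\le1/e,\qquad 0<s\le\frac{t\wedge1}{\Lambda_1\log^2(1/\delta)},$$
there is a measure $\mu$ of mass at most $\Lambda_0$ such that
$$\mathbb EF(X_{t-r_1},\dots,X_{t-r_k})\le\int\mathbb E_yF(X_{r_1},\dots,X_{r_k})\,\mu(dy)+\delta \tag{2.2}$$
for all $k$, all $r_1,\dots,r_k\in[0,s]$ and all measurable $F$ with values in $[0,1]$. We set $\Lambda:=\Lambda_0\Lambda_1$.

**Proposition 2.4.** The condition on $X$ in Assumption 2.3 holds in the following cases.

(a) $X$ has a reversible probability measure, and its initial law has density at most $\Lambda_0$ with respect to that measure. Then $\Lambda=\Lambda_0$.

(b) $X$ is a $d$-dimensional geometric Brownian motion, $\log X_t=\log X_0+\Sigma(\vartheta t+W_t)$, with $\Sigma$ invertible. Then $\Lambda\le C(d+|\vartheta|^2)$.

(c) $dX_t=\mathsf b(X_t)dt+\Sigma(X_t)dW_t$ in $\mathbb R^d$, where $\mathsf b$ is bounded and measurable, $\Sigma$ is bounded and Lipschitz, and $\Sigma\Sigma^\top$ is uniformly positive definite. Then $\Lambda$ depends only on $d$ and these bounds.

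In (b) and (c) the initial law is arbitrary and may be a point mass.

## 3. The margin estimate

Fix the number of episodes $N\ge3$ and set
$$T:=\lceil\log_2N\rceil,\quad L:=T+1,\quad h:=2^{-T},\quad \mathbb T:=\{h,2h,\dots,T\},\quad w_t:=v(t)-v(t-h).$$
Thus $e^{-T}<h\le1/N$ and $w_t<h$.

Let $S^\kappa$ be the Snell envelope of $Z^\kappa$ for stopping times with values in $h\mathbb N_0\cup\{\infty\}$. Write its Doob decomposition as $S^\kappa=M^\kappa-A^\kappa$, with $A_0^\kappa=0$. Since $S^\kappa$ is bounded, the martingale $M^\kappa$ is uniformly integrable. Also, $S^\kappa_t\to Z^\kappa_\infty$, and $A^\kappa_{t+h}>A^\kappa_t$ only if $S^\kappa_t=Z^\kappa_t$. Define the *gap process*
$$\Delta^\kappa_t:=M^\kappa_t-Z^\kappa_t=(S^\kappa_t-Z^\kappa_t)+A^\kappa_t\ge0 .$$
Its two terms are the losses from stopping too early and too late. Every grid-valued stopping time $\sigma$ satisfies
$$\mathbb E\Delta^\kappa_\sigma\le V(\kappa)-\mathbb EZ^\kappa_\sigma. \tag{3.1}$$
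For $a,b>0$, put
$$\Theta_\kappa(b):=\sum_{t\in\mathbb T}w_t\,\mathbb P(\Delta^\kappa_t\le b),\qquad \mathcal N_\kappa(a):=\mathbb E\sum_{t\in\mathbb T}\frac{w_t}{\Delta^\kappa_t+a}.$$
The first quantity is the discounted time during which stopping is nearly optimal. The second will act as the number of arms at accuracy $a$. Clearly $\mathcal N_\kappa(a)\le1/a$.

**Theorem 3.1 (Margin estimate).** Let $\lambda\in(0,1]$, and let $\nu$ be a probability measure on $(-\infty,1]$ with density at most $1/\lambda$. Let $a,b\ge h$.

(i) We have
$$\int\Theta_\kappa(b)\,\nu(d\kappa)\le h+3\sqrt{b/\lambda},\qquad\int\mathcal N_\kappa(a)\,\nu(d\kappa)\le1+\frac5{\sqrt{a\lambda}}.$$

(ii) Under Assumption 2.3,
$$\int\Theta_\kappa(b)\,\nu(d\kappa)\le C\Lambda L^4\,\frac b\lambda,\qquad\int\mathcal N_\kappa(h)\,\nu(d\kappa)\le\frac{C\Lambda L^5}\lambda .$$

**Remark 3.2.** The intuition for (ii) is as follows. As $\kappa$ grows, the value of waiting at a state $y$ falls at a speed equal to the expected remaining discounted lifetime from $y$. A near tie can persist over a long range of $\kappa$ only if that lifetime is short. By time reversal, a state with a short remaining lifetime is rarely reached before stopping. The two effects cancel.

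## 4. The reinforcement learning algorithm

The learner faces $N$ independent episodes and knows neither $\mathbb P$ nor $Z$. Before episode $n$ it chooses a control $\xi^n$ from its earlier data. It stops at a time $\sigma^n$ with conditional distribution function $\xi^n$. It observes $\mathbb F$ up to $\sigma^n$ and the single payoff received. Its regret in the two problems is
$$\mathcal R_N(\kappa):=\sum_{n=1}^N\mathbb E\big[V(\kappa)-Z^\kappa_{\sigma^n}\big],\qquad\mathcal R^\lambda_N:=\sum_{n=1}^N\mathbb E\big[V^\lambda-J^\lambda(\xi^n)\big].$$

The learner has a finite class $\Pi$ of candidates. These are stopping times in the first problem and singular controls in the second, for example the reflection policies of [12] for a set of boundaries. Let $\mathrm{err}(\Pi)$ be the optimal value minus the value of the best candidate. Let $D\in[1,N]$ satisfy $|\Pi|\le e^D$.

### 4.1. Model-free implementation

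A *cell* is a dyadic interval $I=(ju,(j+1)u]\subset(0,1]$ of length $|I|=u\in\{1,\frac12,\dots,h\}$. There are $L$ possible lengths, and $(0,1]$ is called the root. We write $t\in I$ if $t\in\mathbb T$ and $v(t)\in I$. Every cell contains a grid time, because $w_t<h$ and $v(T)>1-h$. We denote the last one by $\max I$.

The algorithm delays the candidates so that many of them stop together and share one observation.

**Algorithm 1 (Exponential weights with adaptive delays).** The input is a family of stopping times $(\tau_i)_{i\in\Pi}$. Let $\bar\tau_i$ be the first point of $\mathbb T$ not before $\tau_i\wedge T$. For $n=1,\dots,N$:

1. Set $\eta_n:=D/(D+\sum_{j<n}c_j)$ and $Q_n(i)\propto\exp(-\eta_n\sum_{j<n}\ell_j(i))$. Draw $\iota\sim Q_n$.
2. Along the episode, let $q:=\sum_iQ_n(i)\delta_{\bar\tau_i}$. Call $I$ *full at* $t\in I$ if
$$|I|\,q(\{s\in I:s\le t\})\ge\eta_n .$$
Let $I(t)$ be the shortest cell that is full at $t$, or the root if there is none.
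3. Set $\sigma_i:=\max I(\bar\tau_i)$, $\ \beta_i:=v(\sigma_i)-v(\bar\tau_i)$ and $p:=\sum_iQ_n(i)\delta_{\sigma_i}$.
4. Stop at $\sigma:=\sigma_\iota$, observe $R_\sigma$, and record
$$\ell_n(i):=\frac{\mathbf 1_{\{\sigma_i=\sigma\}}}{p(\sigma)}\,(2-R_\sigma-\beta_i),\qquad c_n:=\beta_\iota+5\min\Big\{1,\frac{\eta_n}{p(\sigma)}\Big\}.$$

The cell $I(t)$ is $\mathcal F_t$-measurable. Hence $\sigma_i\ge\bar\tau_i$ is a stopping time whose value is known at time $\bar\tau_i$, and Step 4 uses no observation after $\sigma$.

**Theorem 4.1 (Instance-dependent regret).** For every $a>0$, Algorithm 1 satisfies
$$\mathcal R_N(0)\le2N\,\mathrm{err}(\Pi)+C\Big(Na+L\sqrt{ND\,(1+\mathcal N_0(a))}\Big).$$

### 4.2. Regret for regularized and generic problems

For an exit payment $\kappa\in[-1,1]$, we run Algorithm 1 on the payoffs $R^\kappa/2$. For the regularized problem, we draw a fresh $U$ in each episode and run it on the stopping times $(\tau^\xi)_{\xi\in\Pi}$ with payoffs $R^{\kappa(U\vee h)}/L$. Neither version uses $\Lambda$.

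**Theorem 4.2 (Upper bounds).**

(i) For every $\lambda\in(0,1]$,
$$\mathcal R^\lambda_N\le2N\,\mathrm{err}(\Pi)+CL^{5/2}\min\big\{N^{3/5}D^{2/5}\lambda^{-1/5},\ N^{2/3}D^{1/3}\big\}.$$
Under Assumption 2.3, we also have
$$\mathcal R^\lambda_N\le2N\,\mathrm{err}(\Pi)+CL^5\sqrt{\Lambda ND/\lambda}.$$

(ii) For every $\kappa\in[-1,1]$, we have $\mathcal R_N(\kappa)\le2N\,\mathrm{err}(\Pi)+CLN^{2/3}D^{1/3}$.

(iii) Under Assumption 2.3, there is a function $\Gamma\ge0$, independent of $N$ and $\Pi$, such that $\int_{-1}^1\Gamma(\kappa)\,d\kappa\le C\Lambda$ and
$$\mathcal R_N(\kappa)\le2N\,\mathrm{err}(\Pi)+CL^{9/2}\sqrt{\Gamma(\kappa)ND}$$
for all $\kappa\in[-1,1]$, all $N\ge3$ and all $\Pi$.

In particular, $\Gamma$ is finite almost everywhere, and $\Gamma\le C\Lambda/\delta$ outside a set of measure $\delta$.

**Remark 4.3.** Suppose the model belongs to a known bounded family with $k$ parameters, and the values of policies are uniformly Lipschitz in the parameters. Nearly optimal policies for a net of parameters then give $\mathrm{err}(\Pi)\le1/N$ with $D=O(k\log N)$.

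### 4.3. Optimality of the rates

**Theorem 4.4 (Lower bounds).** There are absolute constants $\lambda_0>0$ and $N_0$ with the following property. Let $0<\lambda\le\lambda_0$, $N\ge N_0$ and $\log N\le D\le N$. In each case below there is a family of at most $e^D$ models of the form (2.1), satisfying Assumption 2.1, such that the regret of every algorithm, averaged over the family, obeys the stated bound.

(i) With $X$ a three-dimensional Brownian motion with a random initial state,
$$\mathcal R_N^\lambda\ge cL^{-1/2}\min\big\{\sqrt{ND/\lambda},\ N^{2/3}D^{1/3}\big\}.$$
The same bound holds for $\mathcal R_N(\kappa)$, for every $\kappa\in[0,\lambda]$.

(ii) With $X$ a deterministic motion from a random initial state,
$$\mathcal R_N^\lambda\ge cL^{-1/2}\min\big\{N^{3/5}D^{2/5}\lambda^{-1/5},\ N^{2/3}D^{1/3}\big\}.$$

Choosing one $1/N$-optimal policy per model gives a class with $|\Pi|\le e^D$ and $\mathrm{err}(\Pi)\le1/N$. In (i), $X$ is the logarithm of a geometric Brownian motion, so $\Lambda\le C$. Theorems 4.2 and 4.4 therefore prove the table in Section 1; for the original objective, take $\lambda=1/N$ and $\kappa=0$. Taking $\lambda=\lambda_0$ shows that regret of order $\sqrt{ND}$, up to logarithms, can be unavoidable on a fixed interval of exit payments.

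**Remark 4.5.** The entropy changes values by up to $\lambda/e$ per episode. It cannot improve the worst case of the original problem, and indeed $N\lambda+\sqrt{ND/\lambda}\ge N^{2/3}D^{1/3}$. The gain for the original problem is the generic one in Theorem 4.2(iii).

## 5. Detailed Proofs

### 5.1. Proof of Proposition 2.2

Let $Y^u_t:=\mathbb P(\sigma>t\mid\mathcal F_\infty,U=u)$, so that $Y_t=\int_0^1Y^u_t\,du$. Since $\kappa(\cdot)$ is increasing and $0\le Y^u_t\le1$,
$$\int_0^1\kappa(u)Y^u_t\,du\ge\int_0^{Y_t}\kappa(u)\,du=\lambda Y_t\log Y_t .$$
Equality holds if $Y^u_t=\mathbf 1_{\{u<Y_t\}}$, which is the case for $\sigma=\tau^\xi$. Using $\mathbb E\kappa(U)=0$ and $e^{-\sigma}=1-\int_0^\sigma e^{-t}dt$, we get
$$\mathbb E[\kappa(U)e^{-\sigma}]\le-\lambda\,\mathbb E\int_0^\infty e^{-t}Y_t\log Y_t\,dt,$$
with the same case of equality. Finally, $\mathbb EZ_\sigma=\mathbb EZ_{\tau^\xi}$, since both times have the same law given $\mathcal F_\infty$. ∎

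### 5.2. Proof of Proposition 2.4

For (a), dominate the initial law by $\Lambda_0$ times the reversible law, and reverse time. In the other two cases put $l:=\log(1/\delta)\ge1$.

*Case (b).* After a change of coordinates and conditioning on $X_0$, we may assume $X_t=x+\vartheta t+W_t$. Let $f_t$ be the density of $\vartheta t+W_t$, and let $\mu_t$ be the law of $X_t$.

Compare the reversed path on $[0,s]$ with the forward path started from $\mu_t$. Given their endpoints, both are Brownian bridges. The density of the first law with respect to the second, evaluated on the reversed path, is therefore
$$\varrho=\frac{f_{t-s}(X_{t-s}-x)\,f_s(X_t-X_{t-s})}{f_t(X_t-x)\,f_s(X_{t-s}-X_t)}.$$
Take $\Lambda_1\ge2$, so that $r:=s/t\le1/2$. Write $W_{t-s}=\sqrt{t-s}\,\gamma$ and $W_t-W_{t-s}=\sqrt s\,\gamma'$, with independent standard Gaussian vectors $\gamma,\gamma'$. Then
$$\log\varrho\le dr+\sqrt r\,|\gamma\cdot\gamma'|+\tfrac r2|\gamma'|^2+2|\vartheta|^2s+2\sqrt s\,\vartheta\cdot\gamma'.$$
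Outside an event of probability $\delta$, we have $|\gamma'|^2\le Cdl$, $|\gamma\cdot\gamma'|\le C\sqrt d\,l$ and $\vartheta\cdot\gamma'\le C|\vartheta|\sqrt l$. Both $r$ and $s$ are at most $1/(\Lambda_1l^2)$. The choice $\Lambda_1=C(d+|\vartheta|^2)$ thus gives $\varrho\le e$ outside that event, and (2.2) holds with $\mu=e\mu_t$.

*Case (c).* Here constants depend on $d$ and on the bounds for the coefficients. Let $\mathbb P^0_y$ be the law of the diffusion with generator $\frac12\operatorname{div}(\Sigma\Sigma^\top\nabla)$. It is reversible with respect to Lebesgue measure, and its drift differs from $\mathsf b$ by a bounded function.

Aronson's estimate [1] bounds the transition density of $X$ at times $u\le1$ by $Cu^{-d/2}\exp(-|y-z|^2/(Cu))$. Take $u:=(t\wedge1)/2$ and $\Lambda_1\ge2$. Then $X_{t-s}$ has density at most
$$\varphi(y):=Cu^{-d/2}\,\mathbb E\exp\big(-|y-X_{t-s-u}|/\sqrt u\big).$$
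We have $\int\varphi\le C$, and $\varphi(y)\le e\varphi(y')$ when $|y-y'|\le\sqrt u$.

Let $\Lambda_1$ be large. By Girsanov's theorem, every $[0,1]$-valued functional $F'$ of the path on $[0,s]$ satisfies $\mathbb E_yF'\le e\,\mathbb E^0_yF'+e^{-c/s}$. The same holds with the two laws exchanged. Moreover, $\mathbb P^0_y(|X_s-y|>\sqrt u)\le Ce^{-cu/s}$.

Write $F^\to:=F(X_{r_1},\dots,X_{r_k})$ and $F^\leftarrow:=F(X_{s-r_1},\dots,X_{s-r_k})$. Up to additive errors totalling $Ce^{-cu/s}$, the left side of (2.2) is at most
$$\int\varphi(y)\,\mathbb E_yF^\leftarrow dy\le e^2\!\int\mathbb E^0_y[\varphi(X_s)F^\leftarrow]\,dy=e^2\!\int\varphi(y)\,\mathbb E^0_yF^\to dy\le e^3\!\int\varphi(y)\,\mathbb E_yF^\to dy .$$
Since $u/s\ge\Lambda_1l^2/2$, the errors are at most $\delta$ for large $\Lambda_1$. Take $\mu(dy)=e^3\varphi(y)dy$. ∎

### 5.3. Proof of Theorem 3.1

The envelope $S^\kappa_t$ is 1-Lipschitz in $\kappa$, so all processes below have versions that are jointly measurable in $(\kappa,\omega)$.

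*Step 1: Comparing two exit payments.* Fix $b>0$ and define
$$\zeta^\kappa:=\inf\{t\in h\mathbb N_0:A^\kappa_{t+h}>b\},\qquad H^\kappa_t:=\mathbb E[v(\zeta^\kappa)-v(t)\mid\mathcal F_t].$$
Since $A^\kappa$ is predictable, $\zeta^\kappa$ is a stopping time, and $t\le\zeta^\kappa$ exactly when $A^\kappa_t\le b$. At $\zeta^\kappa$, finite or not, we have $S^\kappa=Z^\kappa$. Hence $\Delta^\kappa_{\zeta^\kappa}\le b$.

Let $\kappa'<\kappa$ and write $\zeta=\zeta^\kappa$. On $\{\Delta^\kappa_t\le b\}$ we have $t\le\zeta$, and therefore
$$\begin{aligned}\Delta^{\kappa'}_t&\ge\mathbb E[Z^{\kappa'}_\zeta-Z^{\kappa'}_t\mid\mathcal F_t]\\&=\Delta^\kappa_t-\mathbb E[\Delta^\kappa_\zeta\mid\mathcal F_t]+(\kappa-\kappa')H^\kappa_t\ \ge\ -b+(\kappa-\kappa')H^\kappa_t .\end{aligned}$$
For $\delta>0$, the events $E_\kappa:=\{\Delta^\kappa_t\le b,\ H^\kappa_t\ge\delta\}$ and $E_{\kappa'}$ are thus almost surely disjoint whenever $|\kappa-\kappa'|>2b/\delta$. For any $z>2b/\delta$ we get $\sum_{j\in\mathbb Z}\mathbb P(E_{\kappa+jz})\le1$. Integrating over $\kappa\in[0,z)$ and letting $z\downarrow2b/\delta$ yields
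$$\int_{\mathbb R}\mathbb P(\Delta^\kappa_t\le b,\ H^\kappa_t\ge\delta)\,d\kappa\le\frac{2b}\delta. \tag{5.1}$$
This step does not use the submartingale condition.

*Step 2: Proof of (i).* Let $t_*$ be the first $t\in\mathbb T$ with $t\le\zeta^\kappa$ and $H^\kappa_t<\delta$, if there is one. The total weight of all such times is at most $h+v(\zeta^\kappa)-v(t_*)$. Conditioning at $t_*$, its expectation is at most $h+\delta$. Together with (5.1), this gives
$$\int\Theta_\kappa(b)\,\nu(d\kappa)\le h+\delta+\frac{2b}{\lambda\delta}.$$
Taking $\delta=\sqrt{b/\lambda}$ proves the first bound for every $b>0$. The second follows from
$$\mathcal N_\kappa(a)=\int_0^\infty\frac{\Theta_\kappa(b)}{(a+b)^2}\,db \tag{5.2}$$
and $\int_0^\infty\sqrt b\,(a+b)^{-2}db\le\frac53a^{-1/2}$.

*Step 3: The Markov structure.* Now let Assumption 2.3 hold. Put $\phi_\kappa(y):=\mathbb E_y[Z^\kappa_h-Z^\kappa_0]$, and let $P_h$ be the transition operator. By contraction, there is a unique bounded solution of
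$$u_\kappa=(\phi_\kappa+e^{-h}P_hu_\kappa)^+.$$
Set $\alpha_\kappa:=(\phi_\kappa+e^{-h}P_hu_\kappa)^-$. The bounded processes $e^t(S^\kappa_t-Z^\kappa_t)$ and $u_\kappa(X_t)$ satisfy the same contracting recursion, so they coincide. Thus, under $\mathbb P$ and under each $\mathbb P_y$,
$$S^\kappa_t-Z^\kappa_t=e^{-t}u_\kappa(X_t),\qquad A^\kappa_{t+h}-A^\kappa_t=e^{-t}\alpha_\kappa(X_t). \tag{5.3}$$
Under $\mathbb P$, and for $\kappa\le1$, Assumption 2.1 also gives
$$A^\kappa_{t+h}-A^\kappa_t\le\big(Z^\kappa_t-\mathbb E[Z^\kappa_{t+h}\mid\mathcal F_t]\big)^+\le2h. \tag{5.4}$$

*Step 4: Time reversal.* Fix $t\in\mathbb T$ and $b\ge h$, and put $s_*:=(t\wedge1)/(\Lambda_1L^2)$. We claim that
$$\int\mathbb P(\Delta^\kappa_t\le b)\,\nu(d\kappa)\le C\Lambda_0L\,\frac{be^t}{\lambda s_*}. \tag{5.5}$$
This is trivial if $s_*<h$. Otherwise choose a multiple $s$ of $h$ in $[s_*/2,s_*]$. Put $b':=3be^t$ and
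$$F_\kappa(x_0,\dots,x_{s/h}):=\mathbf 1\Big\{u_\kappa(x_0)\le b',\ \sum_{j=0}^{s/h}\alpha_\kappa(x_j)\le b'\Big\}.$$
If $\Delta^\kappa_t\le b$, then $A^\kappa_{t+h}\le3b$ by (5.4), and hence $F_\kappa(X_t,X_{t-h},\dots,X_{t-s})=1$ by (5.3). Applying (2.2) with error $h$ gives
$$\mathbb P(\Delta^\kappa_t\le b)\le\int\psi_y(\kappa)\,\mu(dy)+h,\qquad\psi_y(\kappa):=\mathbb E_yF_\kappa(X_0,X_h,\dots,X_s),$$
where $\mu$ does not depend on $\kappa$.

Use Step 1 under $\mathbb P_y$, at time zero and with $b'$ in place of $b$. If $\psi_y(\kappa)\ge r>0$, then $\Delta^\kappa_0=u_\kappa(y)\le b'$ and $\mathbb P_y(\zeta^\kappa\ge s)\ge r$. In that case $H^\kappa_0\ge rv(s)\ge rs/2$. By (5.1), the set $\{\kappa:\psi_y(\kappa)\ge r\}$ has Lebesgue measure at most $4b'/(rs)$. Consequently
$$\int\psi_y\,d\nu\le h+\int_h^1\frac{4b'}{\lambda rs}\,dr\le h+\frac{4b'L}{\lambda s}.$$
Integrating against $\mu$ proves (5.5).

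*Step 5: Summation.* We have $w_t\le2he^{-t}$ and $\sum_{t\in\mathbb T}h/(t\wedge1)\le2L$. Summing (5.5) with weights $w_t$ gives the first bound in (ii). For the second, apply (5.2) with $a=h$, using $\Theta_\kappa(b)\le\Theta_\kappa(b+h)$ for $b\le1$ and $\Theta_\kappa\le1$ for $b>1$. ∎

### 5.4. Proof of Theorem 4.1

We omit $\kappa=0$ from the notation and put $\mathcal C:=\sum_{n\le N}c_n$.

*Step 1: Exponential weights.* Define
$$\Phi_n(\eta):=-\frac1\eta\log\Big(\frac1{|\Pi|}\sum_ie^{-\eta\sum_{j\le n}\ell_j(i)}\Big).$$
This is nonincreasing in $\eta$ by Jensen's inequality, and $\eta_n$ is nonincreasing in $n$. The quantities
$$m_n:=-\eta_n^{-1}\log\langle Q_n,e^{-\eta_n\ell_n}\rangle=\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)$$
therefore satisfy, for every $i$,
$$\sum_nm_n\le\Phi_N(\eta_N)\le\sum_n\ell_n(i)+D/\eta_N\le\sum_n\ell_n(i)+D+\mathcal C .$$
We have $\ell_n\ge0$, $\langle Q_n,\ell_n\rangle\le3$ and $\langle Q_n,\ell_n^2\rangle\le9/p(\sigma)$. Since $m_n\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
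$$\langle Q_n,\ell_n\rangle-m_n\le5\min\{1,\eta_n/p(\sigma)\}=c_n-\beta_\iota .$$

Condition on the earlier episodes and average first over $\iota$. This gives
$$\mathbb E\,\ell_n(i)=2-\mathbb E[Z_{\sigma_i}+\beta_i],\qquad\mathbb E\langle Q_n,\ell_n\rangle=2-\mathbb E[Z_\sigma+\beta_\iota].$$
By optional sampling and Assumption 2.1,
$$\mathbb E[Z_{\sigma_i}+\beta_i]\ge\mathbb EZ_{\bar\tau_i}\ge\mathbb EZ_{\tau_i\wedge T}-h\ge\mathbb EZ_{\tau_i}-3h.$$
Combining these inequalities for the best candidate yields
$$\mathcal R_N\le N\,\mathrm{err}(\Pi)+3+D+2\,\mathbb E\mathcal C. \tag{5.6}$$

*Step 2: A pathwise bound on delay and variance.* Fix an episode and its path, and drop the index $n$ from $Q_n$ and $\eta_n$. Put
$$\Psi:=\sum_I\min\{\eta,\ |I|\,p(I)\}.$$
The root alone gives $\Psi\ge\eta$. The times at which a cell is not full form an initial segment of it. Applying the definition at the last such time gives
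$$q(\{t\in I:I\text{ is not full at }t\})\le\eta/|I|. \tag{5.7}$$
All other times in $I$ are delayed to times in $I$. Hence $p(I)\ge q(I)-\eta/|I|$.

Let $q_I:=q(\{t:I(t)=I\})$, so that $q_I\le p(I)$. If $|I|>h$ and $I(t)=I$, the half of $I$ containing $t$ is not full at $t$. Applying (5.7) to both halves gives $q_I\le4\eta/|I|$. Therefore
$$\sum_iQ(i)\beta_i\le\sum_I|I|\,q_I\le h+4\Psi .$$

Every atom of $p$ equals $\max I$, where $I$ is the root or satisfies $|I|q(I)\ge\eta$. If such an $I$ is not the root, its parent $I'$ satisfies $|I'|q(I')\ge2\eta$, and so $|I'|p(I')\ge\eta$. There are at most $\Psi/\eta$ such parents. Thus $p$ has at most $1+2\Psi/\eta\le3\Psi/\eta$ atoms. The average of $1/p(\sigma_\iota)$ over $\iota$ equals the number of atoms. The average of $c_n$ over $\iota$ is therefore at most
$$h+19\Psi. \tag{5.8}$$

*Step 3: Bounding $\Psi$ by the gap process.* Expectations in this step are conditional on the earlier episodes. The cells of length $u$ contribute at most $u$ to $\Psi$, so all lengths below $a$ contribute at most $2a$.

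Fix a length $u\ge a$ and set $B:=76L$. Call a cell of this length *close* if $\Delta_t\le Bu$ for some $t$ in it. The cells that are not close contribute at most $B^{-1}\sum_tp(t)\Delta_t$. Each close cell contributes at most $\eta$.

Suppose $I$ is not one of the last two cells of length $u$. Let $I^+$ be its union with the next two. If $I$ is close, let $t_*$ be the first time in $I$ with $\Delta_{t_*}\le Bu$. The process $\Delta-v=M-(Z+v)$ is a supermartingale, so
$$\mathbb E[\Delta_t+a\mid\mathcal F_{t_*}]\le(B+4)u\qquad\text{for }t\in I^+,\ t>t_* .$$
These times have total weight $v(\max I^+)-v(t_*)\ge u$. Conditional Jensen's inequality gives
$$\mathbb P(I\text{ is close})\le(B+4)\,\mathbb E\sum_{t\in I^+}\frac{w_t}{\Delta_t+a}.$$
The expected number of close cells of length $u$ is thus at most $2+3(B+4)\mathcal N(a)$. Summing over the lengths and using (3.1), we obtain
$$\mathbb E\Psi\le2a+CL^2\eta\,(1+\mathcal N(a))+\tfrac1{76}\,(V-\mathbb EZ_\sigma). \tag{5.9}$$

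*Step 4: The learning rate.* Fix $\bar\eta>0$. The episodes with $\eta_n>\bar\eta$ form an initial segment, and in each of them $\sum_{j<n}c_j<D/\bar\eta$. Since $c_n\le6$, they contribute at most $D/\bar\eta+6$ to $\mathcal C$. Applying (5.8) and (5.9) to the other episodes gives
$$\mathbb E\mathcal C\le D/\bar\eta+7+38Na+CNL^2\bar\eta\,(1+\mathcal N(a))+\tfrac14\mathcal R_N .$$
Insert this into (5.6) and absorb $\frac12\mathcal R_N$ on the left. Optimizing over $\bar\eta$ and using $1\le D\le\sqrt{ND}$ completes the proof. ∎

### 5.5. Proof of Theorem 4.2

If $|\kappa|\le K-1$, the payoffs $R^\kappa/K$ satisfy Assumption 2.1 and have gap process $\Delta^\kappa/K$. Theorem 4.1, applied with $a/K$, bounds the regret in the original units by
$$2N\,\mathrm{err}(\Pi)+C\Big(Na+K^{3/2}L\sqrt{ND\,(1+\mathcal N_\kappa(a))}\Big). \tag{5.10}$$

For (ii), take $K=2$ and $a=(D/N)^{1/3}$, and use $\mathcal N_\kappa(a)\le1/a$.

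For (iii), write $\mathcal N^{(T)}_\kappa$ to show the dependence on the grid, and set
$$\Gamma(\kappa):=\sum_{T\ge2}(T+1)^{-7}\big(1+\mathcal N^{(T)}_\kappa(2^{-T})\big).$$
Theorem 3.1(ii), with $\nu$ uniform on $[-1,1]$, gives $\int_{-1}^1\Gamma\le C\Lambda$. Now use (5.10) with $K=2$, $a=h$ and $1+\mathcal N_\kappa(h)\le L^7\Gamma(\kappa)$.

For (i), put $\bar\kappa:=\kappa(U\vee h)$. Then $|\bar\kappa|\le L-1$ and $\mathbb E|\bar\kappa-\kappa(U)|=\lambda h\le1/N$. Consider the OS problem with payoff $Z^{\bar\kappa}$ in the filtration enlarged by $U$. By Proposition 2.2, $\mathcal R_N^\lambda$ exceeds the regret in this problem by at most $2$. The approximation error in this problem is at most $\mathrm{err}(\Pi)+2/N$.

By independence of $U$, its gap process is $\Delta^{\bar\kappa}$. So (5.10) bounds $\mathcal R^\lambda_N$, with $K=L$ and with $\mathcal N_\kappa(a)$ replaced by
$$\mathbb E\,\mathcal N_{\bar\kappa}(a)\le\frac ha+\int\mathcal N_\kappa(a)\,\nu(d\kappa),$$
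where $\nu$ is the law of $\kappa(U)$. The three rates follow from three choices of $a\ge h$:

- $a=(D/N)^{1/3}$, with $\mathcal N_\kappa(a)\le1/a$;
- $a=(D/N)^{2/5}\lambda^{-1/5}$, with Theorem 3.1(i);
- $a=h$, with Theorem 3.1(ii). ∎

### 5.6. Proof of Theorem 4.4

In all models below, $\mathbb F$ is generated by $X$ and
$$R_t=\int_0^te^{-s}\pi(X_s)\,ds+e^{-t}\operatorname{sign}(G(X_t)-\Upsilon),$$
where $\Upsilon$ is independent and uniform on $[-1,1]$. Only $G$ is unknown. Put $k:=\lfloor D/\log N\rfloor$ and $x:=N/k\ge\log N$.

*Step 1: A testing bound.* Let $B_{j,i}$, for $j\le k$ and $i\le m$, be disjoint sets of states. Suppose that, for each $j$, the process ever visits $\bigcup_iB_{j,i}$ with probability at most $2/k$. Given functions $0\le\phi_{j,i}\le\mathbf 1_{B_{j,i}}$, define
$$G_\theta:=\epsilon\sum_j\phi_{j,\theta_j},\qquad\theta\in\{1,\dots,m\}^k .$$
Suppose that, for the objective considered, each $G_\theta$ raises the optimal value by at least $c_0\epsilon$ compared with $G=0$. Suppose also that
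$$m\ge8/c_0,\qquad\epsilon=\tfrac{c_0}8\sqrt{m/x}\le\tfrac12. \tag{5.11}$$
We claim that the regret averaged over $\theta$ is at least $c_0\epsilon N/2$.

The regret of an episode is at least $c_0\epsilon$ minus $\epsilon$ times the probability of stopping in $\bigcup_jB_{j,\theta_j}$. Let $\chi_{j,i}$ be the probability of stopping in $B_{j,i}$ in this episode, given the earlier data. As a function of those data it does not depend on $\theta$, and $\sum_i\chi_{j,i}\le2/k$.

Fix $j$ and the other coordinates of $\theta$. Let $\mathbf P_i$ be the law of the data when $\theta_j=i$, and let $\mathbf P_0$ be the law when the $j$th term of $G_\theta$ is deleted. Let $N_i$ be the expected number of stops in $B_{j,i}$ under $\mathbf P_0$, so that $\sum_iN_i\le2x$.

The relative entropy of a fair sign with respect to a sign of mean $g\in[0,\frac12]$ is at most $g^2$. The chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le\epsilon^2N_i$. By the Pinsker and Cauchy–Schwarz inequalities,
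$$\frac1m\sum_i\mathbf E_i\chi_{j,i}\le\frac2k\Big(\frac1m+\epsilon\sqrt{\frac xm}\Big)\le\frac{c_0}{2k}.$$
Summing over $j$ and over the episodes proves the claim. The average regret is thus at least $cN\sqrt{m/x}$ when $c_0$ is an absolute constant.

*Step 2: Brownian motion.* Let $\pi=0$ and let $m$ be a perfect cube. Put $r:=C_1\sqrt\epsilon$, and assume $t_0:=mr^2\le1$. Tile $\mathbb R^3$ by blocks of side $m^{1/3}r\le1$. Divide each block into $m$ boxes of side $r$, numbered $1,\dots,m$.

Choose $k$ congruent cubes, each a union of blocks, with side in $[1,2]$. By transience, we can place them so far apart that Brownian motion started in one hits any given other cube with probability at most $1/k$. Let $X_0$ be uniform on their union. Let $B_{j,i}$ be the union of the boxes numbered $i$ in cube $j$.

In each of these boxes, let $\phi_{j,i}$ be a rescaled smooth bump that equals one on the concentric box of side $r/2$. For a large absolute constant $C_1$ we have $|\mathcal LG_\theta|\le1/2$, so Assumption 2.1 holds.

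Let $F$ be the union of the closed inner boxes selected by $\theta$. Let $O$ be the time spent in $F$ before $t_0$. For $t\le1$, the density of $X_t$ on the cubes is at least a constant times the initial density. Hence $\mathbb EO\ge ct_0/m=cr^2$.

Since $F$ meets at most one box per block, summing the Gaussian density over blocks gives
$$\mathbb P_y(X_t\in F)\le C\big(r^3t^{-3/2}+1/m\big)\qquad\text{for every }y.$$
Using this for $t\ge r^2$, we find $\sup_y\mathbb E_yO\le Cr^2$. By the strong Markov property, the hitting time $\tau_F$ satisfies $\mathbb P(\tau_F\le t_0)\ge c_1$, with $c_1>0$ absolute.

For $\kappa\in[0,\lambda]$, the optimal value with $G=0$ is $\kappa$. With $G_\theta$, stopping at $\tau_F\wedge t_0$ earns at least
$$\kappa-\lambda t_0+c_1\epsilon/e\ge\kappa+c_1\epsilon/(2e),$$
provided that $m\lambda\le c_1/(2eC_1^2)$. For $\kappa<0$, the value with $G=0$ is zero, and it is still attained by never stopping. Since $\mathbb P(\kappa(U)\ge0)=1-1/e$, Proposition 2.2 shows that the required gain holds for both objectives, with an absolute constant $c_0$.

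Define $\epsilon$ by (5.11), and take $m$ to be the largest cube below $c\min\{1/\lambda,x^{1/3}\}$, with $c$ small. Then $\epsilon\le1/2$, $t_0\le1$, and the condition on $m\lambda$ holds. Moreover, $m\ge8/c_0$ if $\lambda_0$ is small and $N_0$ is large. Step 1 gives average regret at least
$$c\min\big\{\sqrt{Nk/\lambda},\ N^{2/3}k^{1/3}\big\}.$$

*Step 3: Deterministic motion.* Let $X_t=(j,v(t))$, with $j$ uniform on $\{1,\dots,k\}$, and let $\pi(j,z)=\lambda(1-z)$. For $G=0$, the payoff $Z^{\kappa(U)}$ at clock time $z$ equals a term independent of $z$ minus $\frac\lambda2(z-z_*)^2$, where $z_*:=-\log U$.

Divide the clock into intervals of length $r:=C_1\epsilon$, numbered periodically by $1,\dots,m$. Let $B_{j,i}$ be the product of $\{j\}$ and the intervals numbered $i$. On each of them, let $\phi_{j,i}$ be a rescaled smooth bump that equals one at the centre. For large $C_1$ we again have $|\mathcal LG_\theta|\le1/2$.

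Assume $mr\le1/4$ and $\lambda m^2r^2\le\epsilon/2$. On $\{z_*\le1/4\}$, stop at the first centre after $z_*$ of an interval numbered $\theta_j$. This gains at least
$$\epsilon/2-\lambda(mr)^2/2\ge\epsilon/4$$
over the optimum for $G=0$. Otherwise use the optimal time for $G=0$. By Proposition 2.2, the required gain holds with $c_0=(1-e^{-1/4})/4$.

With $\epsilon$ given by (5.11), all conditions hold for
$$m=\big\lfloor c\min\{x^{1/5}\lambda^{-2/5},\ x^{1/3}\}\big\rfloor,$$
if $c$ is small and $N_0$ is large. Step 1 gives average regret at least
$$c\min\big\{N^{3/5}k^{2/5}\lambda^{-1/5},\ N^{2/3}k^{1/3}\big\}.$$

In both constructions $m\le N$, so there are $m^k\le e^D$ models. Since $k\ge D/(2L)$, the theorem follows. ∎

## 6. Conclusion

For bounded payoffs, a bounded cost of waiting and a policy class containing a nearly optimal rule, we have determined the cost of sparse rewards up to logarithms and a reversibility constant. Cumulative residual entropy acts as a random exit payment, and this makes near ties rare. In locally reversible Markov models, the result is square-root regret for the regularized problem and for almost every unregularized one. We have not determined the optimal dependence on $\Lambda$, treated unbounded profits, or found an implementation that avoids enumerating the policy class.
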